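\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{The Degree of Positivity of Exponential Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using weighted polynomial inequalities, we measure how far a function $v$ is from being a variance function. For every positive real-analytic $v$, the exponential operator $S_\la$ at a given point is positive on polynomials up to a degree proportional to $\la$. If $v$ has a zero of the form $(u-A)^p g(u)$ at an endpoint $A$, with $0<p<1$, $g$ analytic and $g(A)>0$, this order cannot be improved. Under a ridge condition, which always holds near such an endpoint, we also find the exact constant. For the example $v(u)=\sqrt{1-u^2}$ of Bryc and Ismail, positivity at $0$ ends at degree $(2/\pi+o(1))\la$. We obtain the constant for all powers $v(u)=u^p$, $0<p<1$. As a consequence, the largest skewness of a law whose cumulants of orders $4,\dots,N$ vanish is asymptotic to $\pi/\sqrt{48N}$.
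\end{abstract}

\noindent
\fbox{\begin{minipage}{4.5in}
{\it Running Title}. Degree of Positivity \vskip2pt

\noindent
{\it Mathematics Subject Classification}. Primary: 62E10. Secondary: 41A36, 44A60, 60E10, 31A15 \vskip2pt

\noindent
{\it Key words and phrases}. Variance function, exponential operators, truncated moment problem, weighted polynomials, Marcinkiewicz theorem
\end{minipage}}
\bigskip

\section{Introduction}

\subsection{Exponential Operators on Polynomials}
The operators $S_\la(f)(m)=\int f(u)W_\la(m,du)$ of May \cite{May} and of Ismail and May \cite{IM} have kernels of total mass one that satisfy
$$
\frac{\partial W_\la}{\partial m}=\la\,\frac{u-m}{v(m)}\,W_\la,\qquad \la>0.
$$
Throughout, $v$ is real-analytic and positive on an interval $(A,B)$, which may be unbounded. A positive solution is a natural exponential family with variance function $v/\la$, see \cite[Section 1.3]{BI}. On polynomials the equation reads
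\begin{equation}\label{rec}
S_\la(1)=1,\qquad S_\la(uP)(m)=m\,S_\la(P)(m)+\frac{v(m)}{\la}\,\frac{d}{dm}S_\la(P)(m),
\end{equation}
and this defines $S_\la(P)$ whether or not a kernel exists.

To solve the recursion, fix $m\in(A,B)$ and put
\begin{equation}\label{basic}
\theta(u)=\int_m^u\frac{dy}{v(y)},\qquad I(u)=\int_m^u\theta(y)\,dy,\qquad \kappa(\theta(u))=u\theta(u)-I(u).
\end{equation}
Then $\kappa(0)=0$, $\kappa'(\theta(u))=u$ and $\kappa''(\theta(u))=v(u)$. Differentiation shows that, for $m'\in(A,B)$,
\begin{equation}\label{S}
S_\la(P)(m')=\left[e^{-\la\kappa(s)}\,P\Big(\frac1\la\frac{d}{ds}\Big)e^{\la\kappa(s)}\right]_{s=\theta(m')}.
\end{equation}

\subsection{The Degree of Positivity}
Bryc and Ismail \cite[Section 2.3]{BI} discuss two functions,
\begin{equation}\label{two}
v(u)=\sqrt{1-u^2}\qquad\text{and}\qquad v(u)=u\sqrt{1-u},
\end{equation}
for which no value of $\la$ makes $S_\la$ positive. The second goes back to Ismail \cite{Ism}. We ask how much positivity such operators retain.

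\begin{definition}
The {\it degree of positivity} $N_\la(m)$ is the supremum of the integers $N$ such that $S_\la(P)(m)\ge0$ for every polynomial $P$ of degree at most $N$ that is non-negative on $\R$.
\end{definition}

Both functions in \eqref{two} vanish at an endpoint to an order less than one. We use the following version of this property.

\begin{definition}\label{def crit}
The endpoint $A$ is {\it critical} if $A$ and $\theta(A):=\theta(A+)$ are finite, and
$$
\kappa_0(\zeta):=\kappa(\theta(A)+\zeta)-\kappa(\theta(A))-A\zeta
$$
extends analytically to a half-disc $\{\Re\zeta>0,\ |\zeta|<\rho\}$, where it satisfies
\begin{equation}\label{crit}
\kappa_0(\zeta)=\nu\zeta^\gamma+O(|\zeta|^{\gamma+\delta})\qquad\text{for some }\gamma>2,\ \nu>0,\ \delta>0.
\end{equation}
The endpoint $B$ is critical if $-B$ is critical for $v(-u)$.
\end{definition}

For example, let $v(u)=(u-A)^pg(u)$, where $0<p<1$, $g$ is analytic at $A$ and $g(A)>0$. Then $(\theta(u)-\theta(A))^{1/(1-p)}$ is analytic with a simple zero at $A$. Inverting it shows that $A$ is critical, with $\gamma=(2-p)/(1-p)$.

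\begin{thm}\label{T order}
For every $m\in(A,B)$ we have $\liminf_{\la\to\infty}N_\la(m)/\la>0$. If $A$ or $B$ is critical, then also $\limsup_{\la\to\infty}N_\la(m)/\la<\infty$ for every $m\in(A,B)$.
\end{thm}

Our main result, Theorem \ref{T main}, evaluates $\lim N_\la(m)/\la$ under one further hypothesis. It is stated and applied in Section \ref{sec const}, and proved in Sections \ref{sec dens} and \ref{sec proofs}.

\begin{rem}\label{R moments}
Let $M_\la(m)$ be the supremum of the integers $N$ for which some probability law has the moments $S_\la(u^j)(m)$, $j\le N$. Clearly $M_\la\le N_\la$. Our lower bounds give strict positivity, and a functional that is strictly positive up to degree $2n$ has a positive Gauss quadrature formula exact up to degree $2n-1$. Hence all our asymptotic results hold for $M_\la$ too. Given the mean, the first $N$ cumulants and the derivatives of orders $0,\dots,N-2$ of the variance function determine each other. So the same asymptotics describe the highest order of contact at $m$ between $v/\la$ and a true variance function.
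\end{rem}

\subsection{Related Work}
The results known to us on functions that are not variance functions assert non-existence, without saying at what degree positivity fails. Besides \cite{BI,Ism}, they include the coefficient criterion of Letac and Mora \cite[Proposition 4.4]{LM} and the exclusion of the powers $u^p$, $0<p<1$, see Bar-Lev and Enis \cite{BLE} and \cite[Chapter 4]{Jor}. Wedderburn's quasi-likelihood \cite{Wed} allows such functions, because it prescribes only two moments.

The case $v(u)=\sqrt u$ is excluded also by the theorem of Marcinkiewicz \cite{Mar}, since $\kappa$ is then a cubic polynomial. Quantitative versions of that theorem, under assumptions on the zeros of the Laplace transform, are in \cite{MiS,EF,DGTT}. The last paper also reviews earlier stability results of Sapogov and Golinskii. Chen, De and Servedio \cite[Section 6]{CDS} bound the gaps between non-zero cumulants. The scale $N\asymp\la$ occurs in the method of cumulants as the number of cumulants worth controlling, see \cite{DJS}. As far as we know, neither Theorem \ref{T order} nor the exact constants below have appeared before.

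The main tools come from elsewhere. The interval $J$ and the density $\tau$ of Section \ref{sec const} describe the equilibrium measure in the external field $I$, in the sense of Mhaskar and Saff \cite{MhS} and Rakhmanov \cite{Rak}. The weighted Bernstein--Walsh inequality and the discretization of potentials are standard in that theory \cite{ST}. Formula \eqref{saddle} is the saddlepoint approximation of Daniels \cite{Dan}. What has to be added is a way to use these tools when $S_\la$ is given only by \eqref{rec}, with no weight to start from.

\subsection{Notation}
For a polynomial, $P\ge0$ means that $P$ is non-negative on $\R$, and $|P|_1$ is the sum of the absolute values of its coefficients. The letter $C$ denotes constants that do not depend on $\la$ or $P$ and may change from line to line. We write $T_k$ for the Chebyshev polynomials of the first kind. We shall use the integral
\begin{equation}\label{tan}
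\int_0^\infty t^{z-1}\log\left|\frac{1+t}{1-t}\right|dt=\frac\pi z\tan\frac{\pi z}{2},\qquad -1<z<1,
\end{equation}
whose value at $z=0$ is $\pi^2/2$.

\section{The Exact Constant}\label{sec const}

\subsection{The Main Theorem}
A compact interval $J=[\alpha,\beta]$, $\alpha<\beta$, is {\it admissible} if each of $\alpha,\beta$ either lies in $(A,B)$ or is a critical endpoint. Its {\it center} is the unique $m\in(\alpha,\beta)$ for which the function $\theta$ in \eqref{basic} satisfies
\begin{equation}\label{center}
\int_\alpha^\beta\frac{\theta(u)\,du}{\sqrt{(u-\alpha)(\beta-u)}}=0.
\end{equation}
The center is a continuous increasing function of $\alpha$ and of $\beta$. Put
\begin{equation}\label{c}
c(J)=\frac1\pi\int_\alpha^\beta\frac{\sqrt{(u-\alpha)(\beta-u)}}{v(u)}\,du,\qquad
\tau_J(u)=\frac1\pi\int_\alpha^\beta\frac{K_J(u,y)}{v(y)}\,dy,
\end{equation}
where
$$
K_J(u,y)=\log\left|\frac{1+t}{1-t}\right|,\qquad t=\sqrt{\frac{(y-\alpha)(\beta-u)}{(u-\alpha)(\beta-y)}}.
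$$
We set $\tau_J=0$ outside $(\alpha,\beta)$. Enlarging $J$ moves $t$ towards $1$, so
\begin{equation}\label{mono}
0\le K_J\le K_{J'}\quad\text{if } J\subset J'.
\end{equation}
We also use \eqref{mono} for $J'=[0,\infty)$, in which case $t=\sqrt{y/u}$.

The {\it ridge domain} $\D$ consists of the points $x+it$, with $x\in\theta((A,B))$ and $t\in\R$, such that $\kappa$ continues analytically along the closed segment from $x$ to $x+it$ and
$$
\Re\kappa(x+it')<\kappa(x)\qquad\text{for }0<|t'|\le|t|.
$$
We have
\begin{equation}\label{taylor}
\Re\kappa(x+it)-\kappa(x)=-\int_0^t(t-y)\Re\kappa''(x+iy)\,dy
\end{equation}
and $\kappa''(x)>0$, so $\D$ is open. It contains $\theta((A,B))$, it is simply connected, and $\kappa$ is analytic on it. We say that $J$ satisfies the {\it ridge condition} if
\begin{equation}\label{ridge}
\theta(u)+i\tau_J(u)\in\D\qquad\text{for }\alpha<u<\beta.
\end{equation}
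A change of $m$ translates $\theta$ and $\D$ by the same amount, so \eqref{ridge} depends only on $v$ and $J$.

\begin{thm}\label{T main}
Let $J$ be an admissible interval with center $m$ that satisfies the ridge condition. Let $\eps>0$, and let $\la$ be sufficiently large.
\begin{enumerate}
\item[(i)] $S_\la(P)(m)>0$ for every non-zero $P\ge0$ with $\deg P\le(c(J)-\eps)\la$.
\item[(ii)] If $J$ contains a critical endpoint, there is $P\ge0$ with $\deg P\le(c(J)+\eps)\la$, $|P|_1\le e^{C\la}$ and $S_\la(P)(m)\le-1$.
\end{enumerate}
In particular, if $J$ contains a critical endpoint, then
$$
\lim_{\la\to\infty}\frac{N_\la(m)}{\la}=\frac1\pi\int_\alpha^\beta\frac{\sqrt{(u-\alpha)(\beta-u)}}{v(u)}\,du .
$$
\end{thm}

By Proposition \ref{P near} below, such an interval exists for every $m$ close enough to a critical endpoint.

The following formal argument explains the statement. The kernel should behave like $e^{-\la I(u)}$ on $(A,B)$ and change sign near a critical endpoint. Against this weight, polynomials of degree $c(J)\la$ can be concentrated anywhere in $J$, but not outside it. Positivity should therefore end when $J$ reaches the endpoint.

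\subsection{The Examples of Bryc and Ismail}

\begin{example}\label{E1}
Let $v(u)=\sqrt{1-u^2}$ on $(-1,1)$. Both endpoints are critical. Up to translations, $\theta(u)=\arcsin u$ and $\kappa(s)=-\cos s$. Since $\Re\kappa(x+it)=-\cos x\cosh t$, the ridge domain is the whole strip $|x|<\pi/2$, and \eqref{ridge} holds for every $J$. By symmetry it suffices to take $0\le m<1$. There is a unique $\alpha\in[-1,1)$ with
$$
\arcsin m=\frac1\pi\int_\alpha^1\frac{\arcsin u\,du}{\sqrt{(u-\alpha)(1-u)}},
$$
and Theorem \ref{T main} gives
$$
\lim_{\la\to\infty}\frac{N_\la(m)}{\la}=\frac1\pi\int_\alpha^1\sqrt{\frac{u-\alpha}{1+u}}\,du .
$$
For $m=0$ we have $\alpha=-1$, so $N_\la(0)\sim2\la/\pi$.
\end{example}

\begin{rem}
In \cite[Example 2.2]{BI} non-positivity is deduced from a second derivative. The formula differentiated there has $e^{ixy}$ where $e^{xy}$ is needed, and Example \ref{E1} shows that an argument by moments at $m=0$ has to reach order $(2/\pi+o(1))\la$. The conclusion of \cite{BI} is correct. Indeed, if $N_\la(m)=\infty$, then some law has all the moments $S_\la(u^j)(m)$. Averaging $k$ independent copies gives $N_{k\la}(m)=\infty$ for every $k$, contrary to Theorem \ref{T order}.
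\end{rem}

\begin{example}\label{E2}
Let $v(u)=u\sqrt{1-u}$ on $(0,1)$. The endpoint $1$ is critical. Up to translations, $\theta(u)=-2\artanh\sqrt{1-u}$ and $\kappa(s)=2\tanh(s/2)$. From
$$
\Re\kappa(x+it)=\frac{2\sinh x}{\cosh x+\cos t}
$$
we get $\D=\{x<0,\ |t|<2\pi\}$. Let $J=[\alpha,1]$ with $0<\alpha<1$. We use $K_J\le K_{[0,1]}$ and $1/v(y)\le1/(y(1-y))$. In the variable $t$ belonging to $[0,1]$ we have $dy/(y(1-y))=2\,dt/t$, so \eqref{tan} gives $\tau_J\le\pi$. Thus \eqref{ridge} holds, and at the center $m$ of $J$,
$$
\lim_{\la\to\infty}\frac{N_\la(m)}{\la}=\frac1\pi\int_\alpha^1\frac{\sqrt{u-\alpha}}{u}\,du=\frac2\pi\left(\sqrt{1-\alpha}-\sqrt\alpha\,\arccos\sqrt\alpha\right).
$$
The centers fill the interval $(m_*,1)$, where $m_*=\cosh^{-2}(4G/\pi)\approx0.323$ and $G$ is Catalan's constant. For $m\le m_*$, Theorem \ref{T order} gives $N_\la(m)\asymp\la$, but we do not determine the constant.
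\end{example}

\subsection{Power Functions}

\begin{thm}\label{T power}
Let $v(u)=u^p$ on $(0,\infty)$, with $0<p<1$. For every $m>0$,
$$
\lim_{\la\to\infty}\frac{N_\la(m)}{\la}=\frac{m^{2-p}}{2(2-p)}\left(\frac{\sqrt\pi\,\Gamma(2-p)}{\Gamma(3/2-p)}\right)^{1/(1-p)}.
$$
\end{thm}

\begin{proof}
Put $r=1-p$. Up to translations, $\theta(u)=u^r/r$ and $\kappa(s)=\nu s^\gamma$, with $\gamma=1+1/r$ and $\nu>0$. For $s=x+it$,
$$
\frac{\partial}{\partial t}\Re s^\gamma=-\gamma\Im s^{1/r}<0\qquad\text{if }0<\arg s<\pi r.
$$
So $\D$ contains all $s$ with $\Re s>0$ and $|\arg s|\le\pi r$. Let $J=[0,\beta]$. If $r\ge1/2$, then \eqref{ridge} is immediate. If $r<1/2$, then \eqref{mono} with $J'=[0,\infty)$ and \eqref{tan} give $\tau_J(u)\le(u^r/r)\tan\pi r$, and \eqref{ridge} follows.

Let $a_r=\Gamma(r+1/2)/(\sqrt\pi\,\Gamma(r+1))$. By the beta integral, \eqref{center} and \eqref{c} become $m^r=a_r\beta^r$ and $c(J)=a_r\beta^{1+r}/(2+2r)$. It remains to eliminate $\beta$.
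\end{proof}

\subsection{Laws with Vanishing Cumulants}
Here $k_j$ denotes the $j$-th cumulant of a law with $N$ finite moments.

\begin{thm}\label{T cumulants}
Consider probability laws with $k_1=0$ and $k_2=1$. As $N\to\infty$,
\begin{align*}
\sup\{k_3:\ k_4=k_5=\dots=k_N=0\}&\sim\frac{\pi}{\sqrt{48N}},\\
\inf\{k_4:\ k_3=0,\ k_5=\dots=k_N=0\}&\sim-\frac{\sqrt3}{\pi N}.
\end{align*}
\end{thm}

\begin{proof}
For $v(u)=\sqrt u$ and $m=1$ we have $\kappa(s)=s+s^2/2+s^3/12$. After standardization, the functional $S_\la(\cdot)(1)$ has $k_3=1/(2\sqrt\la)$ and no higher cumulants. So this value of $k_3$ is attainable exactly when $M_\la(1)\ge N$. By Theorem \ref{T power} and Remark \ref{R moments}, $M_\la(1)\sim\pi^2\la/12$.

Averaging independent copies shows that $M_{k\la}\ge M_\la$ for natural $k$. Hence $M_\la(1)$ is bounded on bounded sets of $\la$, and
$$
\inf\{\la:\ M_\la(1)\ge N\}\sim12N/\pi^2.
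$$
This proves the first formula.

For the second, take $\kappa(s)=s^2/2-s^4/12$ on $(-1,1)$, and define $v$ on $(-2/3,2/3)$ by $v(\kappa'(s))=\kappa''(s)$. Both endpoints are critical with $\gamma=3$, and
$$
\Re\kappa(x+it)-\kappa(x)=-(1-x^2)t^2/2-t^4/12 .
$$
So $J=[-2/3,2/3]$ satisfies \eqref{ridge}. Its center is $0$. With $s=2\sin\phi$ we have $\kappa'(s)=\frac23\sin3\phi$, and
$$
c(J)=\frac{4}{3\pi}\int_{-\pi/6}^{\pi/6}\cos3\phi\,\cos\phi\,d\phi=\frac{\sqrt3}{2\pi}.
$$
The standardized fourth cumulant is $-2/\la$, and we conclude as before.
\end{proof}

\section{An Approximate Density}\label{sec dens}

In this section $J=[\alpha,\beta]$ is an admissible interval with center $m$. We write $c=c(J)$, $\tau=\tau_J$, and
$$
\Omega=\{\theta(u)+it:\ u\in J,\ |t|\le\tau(u)\},\qquad \|P\|=\max_{u\in J}|P(u)|e^{-\la I(u)}.
$$
The ridge condition is not needed until Proposition \ref{P dens}.

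Suppose that $A$ is critical, and put $r=1/(\gamma-1)\in(0,1)$. By Cauchy's estimates, \eqref{crit} may be differentiated in every sector $|\arg\zeta|\le\phi<\pi/2$. It follows that, as $u\downarrow A$,
\begin{equation}\label{asym}
\theta(u)-\theta(A)\sim\Big(\frac{u-A}{\nu\gamma}\Big)^r,\qquad \frac1{v(u)}\sim r\,\frac{\theta(u)-\theta(A)}{u-A}.
\end{equation}
In particular, $\theta$ is H\"older continuous on every admissible interval.

\subsection{The Potential}

\begin{lem}\label{L pot}
The function $\tau$ is continuous, and $\int\tau(u)\,du=\pi c$. The function
$$
\psi(y)=\frac1\pi\int_J\frac{\tau(u)\,du}{y-u}
$$
maps $\CC\setminus J$ into $\Omega$. It extends continuously to each side of $J$, with $\psi(u\pm i0)=\theta(u)\mp i\tau(u)$.
\end{lem}

\begin{proof}
Let $u_0=(\alpha+\beta)/2$ and $L=(\beta-\alpha)/2$. By \eqref{center}, the Fourier series of $\theta(u_0+L\cos\phi)$ has the form $\sum_{k\ge1}a_k\cos k\phi$. Integration by parts gives
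$$
a_k=\frac{2}{\pi k}\int_J\frac{\sin k\phi'}{v(y)}\,dy,\qquad y=u_0+L\cos\phi'.
$$
The conjugate of a H\"older function is continuous, so $\Phi(w)=\sum a_kw^k$ extends continuously to $|w|\le1$. For $u=u_0+L\cos\phi$ and $0<\phi,\phi'<\pi$,
$$
\sum_{k\ge1}\frac2k\sin k\phi\,\sin k\phi'=\log\left|\frac{\sin\frac12(\phi+\phi')}{\sin\frac12(\phi-\phi')}\right|=K_J(u,y).
$$
By Abel summation, $\Phi(e^{\pm i\phi})=\theta(u)\pm i\tau(u)$.

Now transfer $\Phi$ to the complement of $J$ by the map $y=u_0+L(w+1/w)/2$. The resulting function has the stated boundary values, and at infinity it is asymptotic to $a_1L/(2y)=c/y$. By Cauchy's formula it equals $\psi$. Its image, including $\psi(\infty)=0$, is a bounded open set whose boundary lies in $\Omega$. Since $\CC\setminus\Omega$ is connected and unbounded, it does not meet this image.
\end{proof}

Define
$$
h(y)=h_*+\frac1\pi\int_J\log|y-u|\,\tau(u)\,du,\qquad y\in\CC.
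$$
Off $J$ we have $2\partial h=\psi$, where $\partial$ is the complex derivative. By Lemma \ref{L pot}, $h$ is Lipschitz on $\CC$ and continuously differentiable on $\R$, with
\begin{equation}\label{h}
h'(u)=\theta(u),\qquad h(u+it)=h(u)+\tau(u)|t|+o(t)\qquad(u\in J).
\end{equation}
We choose the constant $h_*$ so that $h=I$ on $J$. On each component of $\R\setminus J$, the function $h$ is concave with derivative $\psi$.

Let $g$ be the Green function of $\CC\setminus J$ with pole at infinity, extended by $0$ on $J$. For any real $\eps$, the maximum principle gives the weighted Bernstein--Walsh inequality
\begin{equation}\label{BW}
|P(y)|\le\|P\|\,e^{\la(h(y)+\eps g(y))},\qquad y\in\CC,\quad \deg P\le(c+\eps)\la.
\end{equation}

\subsection{The Resolvent of Differentiation}
For $s\ne0$ let
$$
R_sP=\sum_{k\ge0}\la^{-k}s^{-k-1}P^{(k)}.
$$
This is the polynomial solution $R$ of $sR-R'/\la=P$. For $s\in\CC$ and $u\in\R$ put
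$$
d(s,u)=\begin{cases}
\max\{\dist(s,\Omega),\ \psi(u)-\Re s\},&u<\alpha,\\
\dist(s,\Omega),&u\in J,\\
\max\{\dist(s,\Omega),\ \Re s-\psi(u)\},&u>\beta.
\end{cases}
$$
The function $d$ is lower semicontinuous, and $d(0,u)=0$. The next lemma adapts the familiar bound for a resolvent in terms of the numerical range \cite{Lum}.

\begin{lem}\label{L res}
Let $\eps>0$, $\deg P\le(c+\eps)\la$ and $d(s,u)\ge2\eps$. Then
$$
|R_sP(u)|\le\eps^{-1}\|P\|\,e^{\la(h(u)+C\eps)},
$$
where $C$ depends only on $J$ and on a bound for $|u|$.
\end{lem}

\begin{proof}
Assume $P\ne0$, and write $R=R_sP$. Put $\ell(y)=\frac12\log(1+|y|^2)$, so that $g\le\ell+C$ and $|\nabla\ell|\le1/2$.

Suppose first that $\dist(s,\Omega)\ge2\eps$. The function $|R|e^{-\la(h+2\eps\ell)}$ vanishes at infinity, so it has a positive maximum at some $y_0\in\CC$. Let $z=R'(y_0)/(\la R(y_0))$. If $y_0\notin J$, differentiation gives $|z-\psi(y_0)|\le\eps$. If $y_0\in J$, comparison with \eqref{h} in the horizontal and vertical directions gives $|\Re z-\theta(y_0)|\le\eps$ and $|\Im z|\le\tau(y_0)$. In both cases $\dist(z,\Omega)\le\eps$. Hence
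$$
|P(y_0)|=|s-z|\,|R(y_0)|\ge\eps|R(y_0)|.
$$
By \eqref{BW} the maximum is at most $\eps^{-1}\|P\|e^{C\eps\la}$, and the claim follows.

Suppose next that $u<\alpha$ and $\Re s\le\psi(u)-2\eps$. Then $\Re s<0$, and
$$
R(u)=-\la\int_0^\infty e^{\la st}P(u-t)\,dt .
$$
By \eqref{BW} and the concavity of $h$, the modulus of the integrand is at most $\|P\|e^{\la(h(u)+C\eps)}e^{-\la\eps t}$. Integration gives the claim. The case $u>\beta$ is symmetric.
\end{proof}

\subsection{Near a Critical Endpoint}\label{sub end}
Suppose that $\alpha=A$ is critical. After a translation we may take $A=0$. For real $u$ put
\begin{gather*}
\theta_0(u)=\theta(u)-\theta(0),\qquad I_0(u)=I(u)-I(0)-\theta(0)u,\\
h_0(u)=h(u)-I(0)-\theta(0)u.
\end{gather*}
Write \eqref{crit} as $|\kappa_0(\zeta)-\nu\zeta^\gamma|\le\nu C_0|\zeta|^{\gamma+\delta}$. Given a small $\rho_0>0$, we call a point $\rho e^{i\phi}$ {\it good} if $0<\rho<\rho_0$ and
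\begin{equation}\label{good}
\frac\pi\gamma<\phi<\min\Big\{\frac\pi2,\frac{3\pi}{2\gamma}\Big\},\qquad \cos\gamma\phi+\cos^\gamma\phi+2C_0\rho^\delta<0 .
\end{equation}
The good points form an open set.

\begin{lem}\label{L end}
If $\rho_0$ is small enough, the following statements hold.
\begin{enumerate}
\item[(a)] Let $\zeta_1$ be good. There is $c_1>0$ such that every $\zeta$ on the segment $(0,\zeta_1]$ satisfies $\theta(0)+\zeta\in\D$ and
$$\Re\kappa_0(\zeta)+\kappa_0(\Re\zeta)\le-c_1|\zeta|^\gamma.$$
\item[(b)] The point $\theta_0(u)+i\tau(u)$ is good for all small $u>0$.
\item[(c)] There is $a\in(-\beta,0)$ such that $\psi(a)>\theta(0)$ and $h_0(u)\le-I_0(-u)$ for $a\le u\le0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\zeta_1=\rho e^{i\phi}$. The inequality is immediate from \eqref{good}. It remains to show that $\Re\kappa_0(\zeta)<\kappa_0(\Re\zeta)$ whenever $|\zeta|\le\rho$ and $0<\arg\zeta\le\phi$. Fix $\phi_*$ with
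$$
\frac{\pi}{2\gamma}<\phi_*<\min\Big\{\frac\pi\gamma,\frac{\pi}{2(\gamma-2)}\Big\}.
$$
For $0\le\arg\zeta\le\phi_*$ we have $\kappa_0''(\zeta)\sim\nu\gamma(\gamma-1)\zeta^{\gamma-2}$. So $\Re\kappa_0''>0$ there if $\rho_0$ is small, and \eqref{taylor} applies. For $\phi_*\le\arg\zeta\le\phi$ and small $\rho_0$,
$$
\cos(\gamma\arg\zeta)\le\max\{\cos\gamma\phi_*,\cos\gamma\phi\}<-C_0\rho^\delta .
$$
Hence $\Re\kappa_0(\zeta)<0<\kappa_0(\Re\zeta)$.

(b) Let $K(x)=\log|(1+\sqrt x)/(1-\sqrt x)|$. We have $K_J(u,ux)\le K(x)$ by \eqref{mono}, and $K_J(u,ux)\to K(x)$ as $u\to0$. Also $K(x)\sim2/\sqrt x$ at infinity. Thus the range $y\ge\beta/2$ contributes $O(\sqrt u)$ to $\tau(u)$. On the remaining range we substitute $y=ux$ and use \eqref{asym}. If $r<1/2$, dominated convergence and \eqref{tan} give
$$
\frac{\tau(u)}{\theta_0(u)}\to\frac r\pi\int_0^\infty K(x)x^{r-1}dx=\tan\pi r.
$$
If $r\ge1/2$, the ratio tends to infinity by Fatou's lemma. If $r=1/2$, the bound by $K$ shows that it is $O(\log(1/u))$.

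Write $\theta_0(u)+i\tau(u)=\rho e^{i\phi}$. Then $\rho\to0$, $\phi<\pi/2$, and $\phi\to\min\{\pi r,\pi/2\}$. Since $\pi r<3\pi/(2\gamma)$ when $\gamma>3$, the first condition in \eqref{good} holds for small $u$. For the second condition there are three cases.

If $\gamma>3$, then $\cos\gamma\phi+\cos^\gamma\phi$ tends to $-\cos\pi r+\cos^\gamma\pi r<0$. If $\gamma<3$, it tends to $\cos(\gamma\pi/2)<0$. If $\gamma=3$, then for small $u$ it equals
$$
5\cos^3\phi-3\cos\phi\le-\cos\phi\le-\frac{1}{C\log(1/u)},
$$
while $\rho=O(\sqrt u\log(1/u))$. So \eqref{good} holds in every case.

(c) The function $\Re\psi-\theta(0)$ solves the Dirichlet problem outside $J$ with data $\theta_0\ge0$. The harmonic measure at a point $-\eta<0$ has density
$$
\frac{\sqrt{\eta(\eta+\beta)}}{\pi(y+\eta)\sqrt{y(\beta-y)}}\ge\frac{\sqrt\eta}{\pi(y+\eta)\sqrt y},\qquad 0<y<\beta .
$$
By \eqref{asym} and Fatou's lemma,
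$$
\liminf_{\eta\downarrow0}\frac{\psi(-\eta)-\theta(0)}{\theta_0(\eta)}\ge\frac1\pi\int_0^\infty\frac{x^{r-1/2}}{1+x}\,dx .
$$
The right side is $1/\cos\pi r>1$ if $r<1/2$, and is infinite otherwise. Hence $h_0'(-\eta)\ge\theta_0(\eta)=I_0'(\eta)$ for small $\eta$. Integration completes the proof.
\end{proof}

\subsection{The Representation}

\begin{prop}\label{P dens}
Suppose that $J$ satisfies the ridge condition. There are $a<\alpha$, $b>\beta$, constants $\eps_0,\delta_0>0$, and real continuous functions $f_\la$ on $[a,b]$ such that
\begin{equation}\label{repr}
\Big|S_\la(P)(m)-\int_a^bP(u)f_\la(u)\,du\Big|\le Ce^{-\delta_0\la}\|P\|\qquad\text{if }\deg P\le(c+\eps_0)\la,
\end{equation}
and
\begin{equation}\label{fbound}
|f_\la(u)|\le C\la e^{-\la h(u)},\qquad a\le u\le b.
\end{equation}
Uniformly on compact subsets of $[a,b]\cap(A,B)$,
\begin{equation}\label{saddle}
f_\la(u)\sim\sqrt{\frac{\la}{2\pi v(u)}}\;e^{-\la I(u)}\qquad(\la\to\infty).
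\end{equation}
If $\alpha=A=0$ is critical, there is a good point $\zeta_1$ such that, in a fixed neighborhood of $u=0$,
\begin{equation}\label{flocal}
f_\la(u)\,e^{\la(I(0)+\theta(0)u)}=\frac\la\pi\Im\int_0^{\zeta_1}e^{\la(\kappa_0(\zeta)-\zeta u)}\,d\zeta .
\end{equation}
\end{prop}

\begin{proof}
Put $E(s,u)=\Re(\kappa(s)-su)+h(u)$ and
$$
\G=\{(s,u)\in\D\times\R:\ E(s,u)<0,\ d(s,u)>0\}.
$$
This set is invariant under conjugation of $s$. By \eqref{basic},
\begin{equation}\label{E vert}
E(s,u)=\Re\kappa(s)-\kappa(\Re s)+h(u)-I(u)\qquad\text{if }\Re s=\theta(u).
\end{equation}

{\it Step 1: a path.} We construct a piecewise smooth path $s(u)$, $a\le u\le b$, in the open upper half-plane, with $\Re s(a)<0<\Re s(b)$. It will be chosen so that $\G$ contains all pairs $(s(u),u)$, as well as the two vertical segments $[\Re s(a),s(a)]\times\{a\}$ and $[\Re s(b),s(b)]\times\{b\}$.

On a compact interval $[u_1,u_2]\subset(A,B)$, specified below, we take $s(u)=\theta(u)+iT(u)$. Here $T$ is smooth, $T>\tau$, and $T-\tau$ is uniformly small. By \eqref{ridge} and the openness of $\D$, we have $s(u)\in\D\setminus\Omega$. By \eqref{E vert}, $(s(u),u)\in\G$ for $u\in[u_1,u_2]\cap J$. We describe the left end; the right end is symmetric.

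If $\alpha\in(A,B)$, take any $a=u_1\in(A,\alpha)$. On $[a,\alpha)$ we have $h<I$, because $h$ is concave, $I$ is strictly convex, and they have a common tangent at $\alpha$. For such $u$ the line $\Re s=\theta(u)$ misses $\Omega$. So \eqref{E vert} gives the required inclusions.

If $\alpha=A=0$ is critical, take $a$ from Lemma \ref{L end}(c). In the variable $\zeta=s-\theta(0)$,
$$
E(s,u)=\Re\kappa_0(\zeta)-u\Re\zeta+h_0(u).
$$
As $\zeta\to0$ we have $E(s,a)\to h_0(a)<0$ and $\Re s\to\theta(0)<\psi(a)<0$. Using Lemma \ref{L end}(a,b), choose first $u_1>0$ and then $T-\tau$ so small that $\zeta_1=s(u_1)-\theta(0)$ is good and $[\Re s(u_1),s(u_1)]\times\{a\}\subset\G$. Put $s(u)=s(u_1)$ for $a\le u\le u_1$.

Let $\zeta$ lie on the segment $[0,\zeta_1]$. We claim that
\begin{equation}\label{E ray}
E(\theta(0)+\zeta,u)\le-c_1|\zeta|^\gamma
\end{equation}
if $a\le u\le0$, and also if $0<u\le u_1$ and $\Re\zeta\ge\theta_0(u)$. In the first case Lemma \ref{L end}(c) and Young's inequality give
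$$
-u\Re\zeta+h_0(u)\le|u|\Re\zeta-I_0(|u|)\le\kappa_0(\Re\zeta).
$$
In the second case $h_0(u)=I_0(u)\le u\theta_0(u)\le u\Re\zeta$. In both cases \eqref{E ray} follows from Lemma \ref{L end}(a). Taking $\zeta=\zeta_1$, we see that $(s(u),u)\in\G$ for $a\le u\le u_1$.

{\it Step 2: the formula.} Define
\begin{equation}\label{f}
f_\la(u)=\frac{\la}{2\pi i}\int_{\overline{s(u)}}^{s(u)}e^{\la(\kappa(s)-su)}\,ds,
\end{equation}
where the integral is taken along any path in $\D$.

Consider the following closed curve $\Gamma$ of pairs $(s,u)$ in $\G$. It runs vertically from $(\overline{s(b)},b)$ to $(s(b),b)$, follows $(s(u),u)$ back to $(s(a),a)$, runs vertically to $(\overline{s(a)},a)$, and returns along $(\overline{s(u)},u)$. Its projection to the $s$-plane winds once around $0$ in $\D$. By \eqref{S} and the residue theorem,
$$
S_\la(P)(m)=\frac1{2\pi i}\int_\Gamma e^{\la\kappa(s)}R_sP(0)\,ds .
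$$
The differential equation for $R_sP$ gives
$$
R_sP(0)=e^{-\la su}R_sP(u)+\la\int_a^ue^{-\la sy}P(y)\,dy+\la\int_0^ae^{-\la sy}P(y)\,dy .
$$
The last term is entire in $s$ and contributes nothing. In the middle term we change the order of integration. The part of $\Gamma$ on which $u>y$ runs from $\overline{s(y)}$ to $s(y)$, so
$$
S_\la(P)(m)-\int_a^bP(y)f_\la(y)\,dy=\frac1{2\pi i}\int_\Gamma e^{\la(\kappa(s)-su)}R_sP(u)\,ds .
$$
By compactness, $E\le-2\delta_0$ and $d\ge2\eps_0$ on $\Gamma$ for some $\delta_0,\eps_0>0$. Decrease $\eps_0$ so that $C\eps_0\le\delta_0$, with $C$ from Lemma \ref{L res}. That lemma now gives \eqref{repr}.

{\it Step 3: estimates of $f_\la$.} For $u\in[u_1,u_2]$, integrate in \eqref{f} along the vertical segment. Near a critical endpoint $\alpha=A=0$, we use paths symmetric about the real axis, and describe their upper halves in the variable $\zeta$. For $0<u<u_1$, go up from $\theta_0(u)$ to the segment $[0,\zeta_1]$, and then follow this segment to $\zeta_1$. For $a\le u\le0$, use the whole segment $[0,\zeta_1]$.

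All these paths have bounded length. By \eqref{E vert} and \eqref{E ray}, $E\le0$ on them. This proves \eqref{fbound}. Since $\kappa_0$ is continuous at $0$, the path through $0$ is allowed for every $u\in[a,u_1]$, and it gives \eqref{flocal}.

Finally, let $u$ range over a compact subset of $[a,b]\cap(A,B)$. On the chosen path, $\Re(\kappa(s)-su)$ has its only maximum at $s=\theta(u)$. At $s=\theta(u)+it$ we have
$$
\kappa(s)-su=-I(u)-v(u)t^2/2+O(t^3).
$$
Laplace's method gives \eqref{saddle}.
\end{proof}

\section{Positivity and Its Failure}\label{sec proofs}

\subsection{Polynomials of Lower Degree}

\begin{proof}[Proof of Theorem \ref{T main}(i)]
Let $P\ge0$, $\|P\|=1$ and $\deg P\le(c-\eps)\la$. By \eqref{BW},
\begin{equation}\label{BW-}
\la^{-1}\log|P|\le h-\eps g\qquad\text{on }\CC.
\end{equation}
Suppose that $\alpha$ is critical. Since $\log|P|$ is subharmonic and $h$ is Lipschitz,
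$$
\la^{-1}\log|P(u)|-h(u)\le C\rho-\frac{\eps}{2\pi}\int_0^{2\pi}g(u+\rho e^{i\phi})\,d\phi .
$$
At $u=\alpha$ the integral is of exact order $\sqrt\rho$ as $\rho\to0$. So for a small fixed $\rho$ the right side is negative at $\alpha$, and hence near $\alpha$. To the left of $\alpha$ we have $g>0$, and \eqref{BW-} applies directly. A critical $\beta$ is treated in the same way. Thus there are a compact interval $J_0\subset[a,b]\cap(A,B)$ and $\delta_1>0$, independent of $\la$ and $P$, such that
$$
Pe^{-\la h}\le e^{-\delta_1\la}\qquad\text{on }[a,b]\setminus J_0 .
$$

The maximum that defines $\|P\|$ is therefore attained at some $u_*\in J_0$. By \eqref{BW-}, $|P(y)|\le CP(u_*)$ for complex $y$ with $|y-u_*|\le2/\la$. By Cauchy's estimate, $P\ge P(u_*)/2$ on a subinterval of $J_0$ that contains $u_*$ and has length $1/(C\la)$. For large $\la$, \eqref{saddle} shows that $f_\la>0$ on $J_0$ and $\int_{J_0}Pf_\la\ge\la^{-1/2}/C$. Now \eqref{repr} and \eqref{fbound} give
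$$
S_\la(P)(m)\ge\la^{-1/2}/C-C\la e^{-\delta_1\la}-Ce^{-\delta_0\la},
$$
which is positive for large $\la$.
\end{proof}

\subsection{A Polynomial with Negative Image}
The profile of $f_\la$ at a critical endpoint is one of Wright's functions \cite{Wri}. We include a proof of the one property that we need.

\begin{lem}\label{L neg}
Let $\gamma>2$, $\nu>0$ and $\pi/(2\gamma)<\phi<3\pi/(2\gamma)$. Then
$$
F(x)=\frac1\pi\Im\int_0^{\infty e^{i\phi}}e^{\nu z^\gamma-zx}\,dz
$$
is negative for some real $x$.
\end{lem}

\begin{proof}
The integral does not depend on $\phi$, and by scaling we may take $\nu=1/\gamma$. If $\gamma=3$, then $F$ is the Airy function, which changes sign.

If $\gamma<3$, take $\phi=\pi/2$. Then $F$ is the inverse Fourier transform of the bounded, continuous and integrable function $\exp(\nu(it)^\gamma)$. If $F$ were non-negative, it would be a probability density with this characteristic function. But $\exp(\nu(it)^\gamma)=1+o(t^2)$, which forces the variance to be zero.

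If $\gamma>3$, put $r=1/(\gamma-1)$ and $\omega=e^{i\pi r}$, and take $\phi=\pi r$. For $y>0$ and $\Lambda=y^{1+r}$, the substitution $z=y^r\omega t$ gives
$$
F(-y)=\frac{y^r}{\pi}\Im\Big(\omega\int_0^\infty e^{\Lambda\omega(t-t^\gamma/\gamma)}dt\Big).
$$
Since $\Re\omega>0$, Laplace's method shows that the integral is asymptotic to
$$
\Big(\frac{2\pi r}{\Lambda\omega}\Big)^{1/2}e^{\Lambda\omega(1-1/\gamma)}\qquad(y\to\infty).
$$
Its argument tends to infinity, so $F(-y)$ changes sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T main}(ii)]
We may assume that $\alpha=A=0$ is critical and that $\eps\le\eps_0$. Put $\sigma=\la^{1/\gamma-1}$, so that $\la\sigma=\la^{1/\gamma}$. In \eqref{flocal} substitute $u=\sigma x$ and $\zeta=\la^{-1/\gamma}z$. By Lemma \ref{L end}(a) and dominated convergence,
$$
\sigma f_\la(\sigma x)\,e^{\la(I(0)+\theta(0)\sigma x)}\to F(x)
$$
locally uniformly in $x$. By Lemma \ref{L neg}, $F<0$ on some interval $|x-x_0|\le x_1$. Let
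$$U=\{u:\ |u-\sigma x_0|\le\sigma x_1\}.$$
Since $\sigma\to0$ and $h_0(u)=o(|u|)$, for large $\la$ we have, uniformly on $U$,
\begin{equation}\label{window}
f_\la(u)e^{\la h(u)}\le-e^{\la h_0(u)}=-e^{o(\la\sigma)}.
\end{equation}

We take $P=QY$, where $Q$ imitates $e^{\la h}$ and $Y$ has a peak on $U$. Let $n=\lfloor c\la/2\rfloor$, and define $y_1,\dots,y_n\in J$ and $Q$ by
$$
\frac{\la}{2\pi}\int_0^{y_j}\tau(y)\,dy=j,\qquad Q(u)=e^{\la h_*}\prod_{j=1}^n(u-y_j)^2 .
$$
The distribution functions of $\sum\delta_{y_j}$ and of $\frac{\la}{2\pi}\tau(y)\,dy$ differ by at most $1$. For $u\in[a,b]$, the function $y\mapsto\log\max\{|u-y|,\la^{-3}\}$ has supremum norm and total variation $O(\log\la)$ on $J$. Integrating by parts, and using that $\tau$ is bounded, we obtain
$$
\la h_*+2\sum_{j=1}^n\log\max\{|u-y_j|,\la^{-3}\}=\la h(u)+O(\log\la).
$$
Hence $Q\le\la^Ce^{\la h}$ on $[a,b]$, and $Q\ge\la^{-C}e^{\la h}$ on $[a,b]$ outside a set of measure $O(\la^{-2})$.

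Next, let $k=\lfloor\eps\la/4\rfloor$ and
$$
Y(u)=T_k\Big(1+\frac{\sigma^2x_1^2-(u-\sigma x_0)^2}{(b-a)^2}\Big)^2 .
$$
On $[a,b]\setminus U$ we have $Y\le1$. For $x\ge0$,
$$\tfrac12(1+\sqrt{2x})^k\le T_k(1+x)\le e^{k\sqrt{2x}}.$$
So for large $\la$ we have $Y\le e^{C\la\sigma}$ on $U$, and $Y\ge e^{c_2\la\sigma}$ on the middle half of $U$, with a constant $c_2>0$.

The polynomial $P=QY$ is non-negative, and $\deg P\le(c+\eps)\la$. Since $\|P\|=e^{o(\la)}$, the error in \eqref{repr} tends to $0$. By \eqref{fbound}, the integral of $|Pf_\la|$ over $[a,b]\setminus U$ is at most $\la^C$. On $U$ we have $Pf_\la\le0$, and the middle half of $U$ has length $\sigma x_1$, which is much larger than $\la^{-2}$. By \eqref{window},
$$
S_\la(P)(m)\le\la^C-\la^{-C}\exp\big((c_2-o(1))\la^{1/\gamma}\big)\to-\infty .
$$
Finally, \eqref{BW} bounds $P$ by $e^{C\la}$ on any fixed circle. Cauchy's estimates then give $|P|_1\le e^{C\la}$.
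\end{proof}

\subsection{The Order of Growth at Every Point}

\begin{prop}\label{P near}
If $A$ is critical, then $[A,\beta]$ satisfies the ridge condition for all $\beta$ close enough to $A$. Consequently, Theorem \ref{T main} gives $\lim N_\la(m)/\la$ for all $m$ close enough to $A$.
\end{prop}

\begin{proof}
Fix $\beta'\in(A,B)$ and let $J'=[A,\beta']$. By Lemma \ref{L end}(a,b), there is $\beta_1\in(A,\beta')$ such that $\theta(u)+i\tau_{J'}(u)\in\D$ for $A<u\le\beta_1$. For $J=[A,\beta]$ with $\beta\le\beta_1$, \eqref{mono} gives $\tau_J\le\tau_{J'}$, so \eqref{ridge} holds. The center of $J$ depends continuously on $\beta$ and tends to $A$ with $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T order}]
Fix $m$ and a small $L>0$. The integral in \eqref{center} is negative for $[m-L,m]$ and positive for $[m,m+L]$. So some interval $J$ of length $L$ has center $m$. By scaling in \eqref{c}, both $\tau_J$ and $\theta$ are $O(L)$ on $J$. Since $\D$ contains a neighborhood of $0$, the ridge condition holds for small $L$. Theorem \ref{T main}(i) proves the first assertion.

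For the second, let $\mathcal M$ be the set of $m\in(A,B)$ with the following property: there is $C$ such that, for every large $\la$, some $P\ge0$ satisfies
$$
\deg P\le C\la,\qquad|P|_1\le e^{C\la},\qquad S_\la(P)(m)\le-1 .
$$
By Proposition \ref{P near} and Theorem \ref{T main}(ii), $\mathcal M$ is not empty. We show that $\mathcal M=(A,B)$.

Fix a compact interval $H\subset(A,B)$ that meets $\mathcal M$. There is $\rho>0$ such that, for every base point $m\in H$, the function $\kappa$ is analytic with $|\kappa|\le1$ on $|s|\le\rho$. By \eqref{S} and Cauchy's estimate,
$$
|S_\la(u^n)(m)|\le n!\,(\la\rho)^{-n}e^\la .
$$
Let $m\in H$, and suppose that $t=\theta(m')$ satisfies $|t|\le\rho/4$ for some $m'\in\mathcal M$. Let $P$ be the polynomial belonging to $m'$. Taylor's formula in \eqref{S} gives
$$
\sum_{j=0}^\infty\frac{(\la t)^j}{j!}\,S_\la(u^jP)(m)=e^{\la\kappa(t)}S_\la(P)(m')\le-e^{-\la}.
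$$
Since $(n+j)!\le2^{n+j}n!\,j!$ and $\deg P\le C\la$, the modulus of the $j$-th term is at most $e^{C\la}2^{-j}$. Hence there is an even integer $k=O(\la)$ for which the sum over $j\le k$ is at most $-e^{-\la}/2$. The Taylor polynomials of even degree of the exponential function are positive on $\R$. Therefore the polynomial
$$
2e^\la P(u)\sum_{j=0}^k\frac{(\la tu)^j}{j!}
$$
shows that $m\in\mathcal M$.

The condition $|t|\le\rho/4$ holds whenever $m,m'\in H$ and $|m-m'|\le\frac\rho4\min_Hv$. So finitely many such steps give $H\subset\mathcal M$. Since $H$ was arbitrary, $\mathcal M=(A,B)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLE} S. K. Bar-Lev and P. Enis, Reproducibility and natural exponential families with power variance functions, {\it Ann. Statist.} 14 (1986), 1507--1522.

\bibitem{BI} W. Bryc and M. E. H. Ismail, Approximation operators, exponential, $q$-exponential, and free exponential families, arXiv:math/0512224.

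\bibitem{CDS} X. Chen, A. De and R. A. Servedio, Testing noisy linear functions for sparsity, arXiv:1911.00911.

\bibitem{Dan} H. E. Daniels, Saddlepoint approximations in statistics, {\it Ann. Math. Statist.} 25 (1954), 631--650.

\bibitem{DGTT} T.-C. Dinh, S. Ghosh, H.-S. Tran and M.-H. Tran, Quantitative Marcinkiewicz's theorem and central limit theorems: applications to spin systems and point processes, arXiv:2107.08469.

\bibitem{DJS} H. D\"oring, S. Jansen and K. Schubert, The method of cumulants for the normal approximation, {\it Probab. Surveys} 19 (2022), 185--270.

\bibitem{EF} A. Eremenko and A. Fryntov, Stability in the Marcinkiewicz theorem, arXiv:2106.14078.

\bibitem{Ism} M. E. H. Ismail, Polynomials of binomial type and approximation theory, {\it J. Approx. Theory} 23 (1978), 177--186.

\bibitem{IM} M. E. H. Ismail and C. P. May, On a family of approximation operators, {\it J. Math. Anal. Appl.} 63 (1978), 446--462.

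\bibitem{Jor} B. J{\o}rgensen, {\it The Theory of Dispersion Models}, Chapman \& Hall, London, 1997.

\bibitem{LM} G. Letac and M. Mora, Natural real exponential families with cubic variance functions, {\it Ann. Statist.} 18 (1990), 1--37.

\bibitem{Lum} G. Lumer, Semi-inner-product spaces, {\it Trans. Amer. Math. Soc.} 100 (1961), 29--43.

\bibitem{Mar} J. Marcinkiewicz, Sur une propri\'et\'e de la loi de Gauss, {\it Math. Z.} 44 (1939), 612--618.

\bibitem{May} C. P. May, Saturation and inverse theorems for combinations of a class of exponential-type operators, {\it Canad. J. Math.} 28 (1976), 1224--1250.

\bibitem{MhS} H. N. Mhaskar and E. B. Saff, Where does the sup norm of a weighted polynomial live?, {\it Constr. Approx.} 1 (1985), 71--91.

\bibitem{MiS} M. Michelen and J. Sahasrabudhe, Central limit theorems and the geometry of polynomials, arXiv:1908.09020.

\bibitem{Rak} E. A. Rakhmanov, On asymptotic properties of polynomials orthogonal on the real axis, {\it Math. USSR Sb.} 47 (1984), 155--193.

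\bibitem{ST} E. B. Saff and V. Totik, {\it Logarithmic Potentials with External Fields}, Springer, Berlin, 1997.

\bibitem{Wed} R. W. M. Wedderburn, Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method, {\it Biometrika} 61 (1974), 439--447.

\bibitem{Wri} E. M. Wright, The generalized Bessel function of order greater than one, {\it Quart. J. Math. Oxford} 11 (1940), 36--48.

\end{thebibliography}

\end{document}
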